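# A short convergence proof for the index algorithm with dual Lipschitz constant estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the algorithm of Strongin, Barkalov and Bevzuk for Lipschitz global optimization with non-convex, partially defined constraints, which uses a larger and a smaller estimate of each Lipschitz constant. A short direct proof of its convergence theorem is given. The problem functions are assumed to have Lipschitz extensions, an ε-reserved solution with positive reserves is assumed to exist, and the larger estimates computed by the algorithm must eventually exceed the same threshold as in the original theorem. Then every limit point of the trials is feasible, attains the infimum of the feasible trial values, and is no worse than the ε-reserved solution. All three conclusions follow from one inequality. The convergence theorem for the single-estimate algorithm, on which the original proof relies, is obtained as a special case. Two examples show that the assertion can fail if zero reserves are allowed, or if the threshold is imposed only on a run of the single-estimate algorithm.

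## 1 Introduction

The subject of this paper is the minimization of a multiextremal function under non-convex constraints, when the functions are available only through their values. A Lipschitz condition allows such values to be turned into global information, as in the classical methods of Piyavskii [4] and Shubert [7]. The index method of Strongin and Markin [9, 10] treats the constraints one at a time, so a function need not be defined where an earlier constraint fails. It estimates the unknown Lipschitz constants during the search.

Large estimates slow the search, and small ones may cause it to miss the solution. Strongin, Barkalov and Bevzuk [8] therefore extended the index algorithm (IA) to an algorithm with two estimates of each constant (IA-DL). Their main result [8, Theorem 2] says that the convergence guarantee of IA is preserved when only the larger estimates are adequate.

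The following earlier arguments are the closest to ours.

- The proof in [8], the only one for IA-DL known to us, takes a limit point of IA from the convergence theorem of [10]. It then compares the two algorithms by contradiction, using a property of shrinking intervals from [6].
- Sergeyev, Pugliese and Famularo [5, Lemma 1 and Theorem 2] give conditions under which a global minimizer is a limit point of an index algorithm with local tuning. They contrast a positive characteristic at the minimizer with arbitrarily small ones at a limit point. General convergence schemes of this kind are developed in [2, 3].
- Bouttier, Cesari, Ducoffe and Gerchinovitz [1] analyze the Piyavskii–Shubert method by counting well-separated trial points.

We use this counting idea together with three standard estimates, all of which appear in [5]: the bound on the position of a new trial, the bound of a characteristic by twice the Hölder length of its interval, and the concavity estimate with the factor $2^{1-1/N}$.

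The simplification lies in how they are combined. We retain the negative term in the upper bound for the characteristic. We then compare the selected interval with the interval containing the better of two points, the ε-reserved solution and the best feasible trial. This gives inequality (11), which shows both that the search reaches good feasible points and that it accumulates nowhere else. No second algorithm, nested sequence of intervals or earlier convergence theorem is needed.

The wording of [8] admits more than one reading at two places. We take the reserves to be positive, and we impose the threshold condition on the estimates computed by IA-DL itself, which is how the proof in [8] uses it. At both places we show that the other reading makes the assertion false.

The paper is organized as follows. Section 2 sets up the problem and its one-dimensional form. Section 3 gives the rules of the algorithm. Section 4 contains the theorem and its whole proof. Section 5 presents the two counterexamples, and Section 6 sums up.

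## 2 Index Scheme and Reduction of Dimensionality

Let $D\subset\mathbb R^N$ be a box, and consider the problem

$$\min\{\varphi(y): y\in D,\ g_\nu(y)\le 0,\ 1\le \nu\le m\}. \tag{1}$$

Write $g_{m+1}=\varphi$. The function $g_\nu$ need only be defined where the constraints with numbers below $\nu$ hold. We assume throughout that it has an extension $G_\nu$ to $D$ with Lipschitz constant $L_\nu$. The feasible set is then the closed set

$$F=\{y\in D: G_\nu(y)\le 0,\ 1\le\nu\le m\},$$

and $\varphi$ is continuous on $F$.

Given reserves $\epsilon_1,\dots,\epsilon_m$, an *ε-reserved solution* $y_\epsilon$ is a minimizer of $\varphi$ subject to $g_\nu(y)\le-\epsilon_\nu$, $1\le\nu\le m$. Put

$$Y_\epsilon=\{y\in F:\varphi(y)\le\varphi(y_\epsilon)\}.$$

The search is conducted along a Peano curve, a continuous map $y(x)$ of $[0,1]$ onto $D$. The functions $f_\nu(x)=G_\nu(y(x))$ satisfy a Hölder condition

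$$|f_\nu(x')-f_\nu(x'')|\le K_\nu|x'-x''|^{1/N},\qquad x',x''\in[0,1]. \tag{2}$$

With the usual normalization of $D$ to a cube of unit side, (2) holds with

$$K_\nu=2L_\nu\sqrt{N+3} \tag{3}$$

(see [10, Theorem 8.1]), and these are the constants used in [8]. Our proof applies to any constants for which (2) holds.

The *index* $\nu(x)$ is the number of the first constraint violated at $y(x)$, or $m+1$ if there is none. In the latter case we call $x$ feasible. A *trial* at $x$ returns $\nu=\nu(x)$ and $f_\nu(x)$. In particular, the returned value is positive when $\nu\le m$.

## 3 Index Algorithm with Two Estimates of the Lipschitz Constants

We give the rules of IA-DL from [8] in a compact notation. The parameters are the reserves and numbers $r_\nu^{glob}\ge r_\nu^{loc}>1$, $1\le\nu\le m+1$. Put

$$\rho_\nu=\left(\frac{1-1/r_\nu^{glob}}{1-1/r_\nu^{loc}}\right)^2\ge1,\qquad P=\max_\nu\rho_\nu .$$

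The point $x^1\in(0,1)$ is arbitrary. After $k\ge1$ trials, $x^{k+1}$ is found as follows.

**Step 1.** Sort the trial points and adjoin the ends of the segment:

$$0=x_0<x_1<\dots<x_k<x_{k+1}=1.$$

Let $z_i$, $1\le i\le k$, be the value returned at $x_i$. The points $x_0$ and $x_{k+1}$ are assigned index 0 and carry no values. Let $M$ be the largest index found so far, and let $\Delta_i=(x_i-x_{i-1})^{1/N}$.

**Step 2.** For each $\nu$, let $\mu_\nu$ be the largest quotient $|z_i-z_l|/|x_i-x_l|^{1/N}$ over pairs of distinct trial points of index $\nu$. If there is no nonzero quotient, let $\mu_\nu=1$.

**Step 3.** Let $z_M^*$ be the least value returned at a point of index $M$, and let $z_\nu^*=-\epsilon_\nu$ for $\nu<M$.

**Step 4.** Define the index $\nu$ of the interval $[x_{i-1},x_i]$ as the larger of the indices of its ends. Call an end *leading* if it has this index. There are one or two leading ends, and they are trial points. Put

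$$E_i=\sum_{u\ \text{leading}}\bigl(f_\nu(u)-z_\nu^*\bigr)$$

and

$$R_r(i)=\begin{cases}\Delta_i+\dfrac{(z_i-z_{i-1})^2}{r^2\mu_\nu^2\Delta_i}-\dfrac{2E_i}{r\mu_\nu}&\text{if both ends are leading},\\[3mm] 2\Delta_i-\dfrac{4E_i}{r\mu_\nu}&\text{otherwise}.\end{cases} \tag{4}$$

Let $R_{glob}(i)$ and $R_{loc}(i)$ be the values of (4) at $r=r_\nu^{glob}$ and $r=r_\nu^{loc}$. The *characteristic* of the interval is

$$R(i)=\max\{R_{glob}(i),\ \rho R_{loc}(i)\},$$

where $\rho=\rho_\nu$ if both ends are leading and $\rho=1$ otherwise.

**Step 5.** Select an interval $t=t(k)$ with the largest characteristic, and let $\nu$ be its index. If it has one leading end, take its midpoint as $x^{k+1}$. Otherwise take

$$x^{k+1}=\frac{x_{t-1}+x_t}{2}\pm\frac{\operatorname{sign}(z_t-z_{t-1})}{2r}\left(\frac{|z_t-z_{t-1}|}{\mu_\nu}\right)^N, \tag{5}$$

where $r=r_\nu^{loc}$ if $\rho R_{loc}(t)>R_{glob}(t)$, and $r=r_\nu^{glob}$ if not.

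*Note 1.* When $r_\nu^{loc}=r_\nu^{glob}$ for all $\nu$, these are the rules of IA. As usual in convergence statements, the stopping rule is switched off, so the sequence $y^k=y(x^k)$ is infinite.

*Note 2.* Formula (5) is printed with a plus sign in [8], and its counterpart in [5] has a minus sign. Everything below holds for either choice, and for any way of breaking ties.

## 4 Convergence of the Algorithm

For an interval $i$ of index $\nu$, put

$$S_i=\frac{2E_i}{r_\nu^{glob}\mu_\nu}.$$

Every term of $E_i$ is nonnegative by Step 3, so $S_i\ge0$. We first record three direct consequences of the rules.

**Statement.** *In every run of the algorithm:*

*(a) if $S_i\le\Delta_i$, then $R(i)\ge\Delta_i-S_i$;*

*(b) if $R(i)>0$, then $R(i)\le P(2\Delta_i-S_i)$;*

*(c) $\Delta_{t(k)}\to0$ as $k\to\infty$.*

**Proof.** By (4), $R_{glob}(i)$ is either $\Delta_i-S_i$ plus a nonnegative term, or $2(\Delta_i-S_i)$. This gives (a).

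If both ends are leading, Step 2 gives

$$|z_i-z_{i-1}|\le\mu_\nu\Delta_i, \tag{6}$$

so the quadratic term in (4) is at most $\Delta_i$. Hence in both cases of (4) we have $R_r(i)\le2\Delta_i-S_i$ for $1<r\le r_\nu^{glob}$. Since $R(i)$ is one of these values multiplied by a factor in $[1,P]$, (b) follows.

Let $\theta=\frac12\min_\nu(1-1/r_\nu^{loc})>0$. By Step 5 and (6), $x^{k+1}$ lies inside the selected interval at distance at least $\theta\Delta_t^N$ from both ends, and thus from all earlier trial points. For any $\delta>0$, the points produced at iterations with $\Delta_t\ge\delta$ are therefore at least $\theta\delta^N$ apart. Only finitely many such points fit in $[0,1]$, which proves (c). ∎

**Theorem.** *Let IA-DL be applied to problem (1) with $r_\nu^{glob}\ge r_\nu^{loc}>1$, and suppose that:*

1. *the problem has an ε-reserved solution $y_\epsilon$ with positive reserves $\epsilon_1,\dots,\epsilon_m$;*
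2. *the functions $g_\nu$ have Lipschitz extensions to $D$, and the constants $K_\nu$ satisfy (2);*
3. *Step 3 uses the reserves from condition 1;*
4. *for all sufficiently large $k$, the values $\mu_\nu$ computed in this run satisfy*

$$r_\nu^{glob}\mu_\nu>2^{2-1/N}K_\nu,\qquad 1\le\nu\le m+1. \tag{7}$$

*Then every limit point $\bar y$ of $\{y^k\}$ belongs to $Y_\epsilon$, and*

$$\varphi(\bar y)=\inf\{\varphi(y^k):y^k\in F,\ k\ge1\}\le\varphi(y_\epsilon). \tag{8}$$

With the constants (3), condition (7) becomes $r_\nu^{glob}\mu_\nu>2^{3-1/N}L_\nu\sqrt{N+3}$, which is exactly condition (18) of [8].

**Proof.** Each $\mu_\nu$ is at most $\max\{1,K_\nu\}$. It either stays at the default value 1 or is nondecreasing from the first nonzero quotient on. By (7), there is therefore a constant $c>0$ such that

$$\frac{2^{2-1/N}K_\nu}{r_\nu^{glob}\mu_\nu}\le1-c \tag{9}$$

for all $\nu$ and all large $k$. We consider only such $k$.

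*The main inequality.* Fix $x_\epsilon$ with $y(x_\epsilon)=y_\epsilon$. At iteration $k$, let $p$ minimize $f_{m+1}$ over the set consisting of $x_\epsilon$ and the feasible trial points found so far. Let $[x_{j-1},x_j]$ be an interval containing $p$, and let $\nu$ be its index.

We have $f_\nu(p)\le z_\nu^*$. For $\nu=m+1$ this follows from the choice of $p$. For $\nu\le m$ the interval contains no feasible trial point, so $p=x_\epsilon$ and $f_\nu(p)\le-\epsilon_\nu\le z_\nu^*$.

By (2), each leading end $u$ thus contributes at most $K_\nu|u-p|^{1/N}$ to $E_j$. Concavity of $s\mapsto s^{1/N}$ gives

$$E_j\le K_\nu\left((p-x_{j-1})^{1/N}+(x_j-p)^{1/N}\right)\le2^{1-1/N}K_\nu\Delta_j. \tag{10}$$

By (9), $S_j\le(1-c)\Delta_j$. Now (a), the choice of $t$, and (b) yield

$$\boxed{\,0<c\Delta_j\le R(j)\le R(t)\le P(2\Delta_t-S_t).\,} \tag{11}$$

Since $S_t\ge0$ and $\Delta_t\to0$ by (c), it follows that $\Delta_j\to0$ and $S_t\to0$.

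*Consequence of $\Delta_j\to0$.* A leading end $v$ of interval $j$ satisfies $f_\nu(v)\le f_\nu(p)+K_\nu\Delta_j$. If $\nu\le m$, this gives $0<-\epsilon_\nu+K_\nu\Delta_j$, which is false for large $k$. So eventually $\nu=M=m+1$, and

$$z_{m+1}^*\le f_{m+1}(v)\le\varphi(y_\epsilon)+K_{m+1}\Delta_j .$$

The values $z_{m+1}^*$ decrease to the infimum in (8), which we denote by $\varphi_\infty$. Hence $\varphi_\infty\le\varphi(y_\epsilon)$.

*Consequence of $S_t\to0$.* The values $\mu_\nu$ are bounded, so $E_t\to0$. Let $u^k$ be a leading end of the selected interval. Once $M=m+1$, a leading end of index $\nu\le m$ contributes more than $\epsilon_\nu$ to $E_t$. So for large $k$ the point $u^k$ is feasible, and

$$0\le\varphi(y(u^k))-z_{m+1}^*\le E_t .$$

Thus $\varphi(y(u^k))\to\varphi_\infty$. Finally, $|x^{k+1}-u^k|\le\Delta_t^N\to0$ and the curve is uniformly continuous, so any limit point $\bar y$ of $\{y^k\}$ is also a limit point of $\{y(u^k)\}$. Since $F$ is closed and $\varphi$ is continuous on it, $\bar y\in F$ and $\varphi(\bar y)=\varphi_\infty\le\varphi(y_\epsilon)$. ∎

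*Note 3.* The case $r_\nu^{glob}>r_\nu^{loc}$ is Theorem 2 of [8], read as explained in Section 1. The case $r_\nu^{glob}=r_\nu^{loc}$ is the convergence theorem for IA, quoted from [10] as Theorem 1 of [8].

## 5 Examples Concerning the Convergence Conditions

This section plays no part in the proof. It shows that our two readings of [8] cannot be replaced by the more permissive ones.

In both examples $N=m=1$, $D=[0,1]$ and $y(x)=x$, and the parameters $r^{glob}$, $r^{loc}$ do not depend on $\nu$. With the constants (3), condition (7) reads $r^{glob}\mu_\nu>8L_\nu$.

**Example 1 (zero reserves).** The description of IA in [8] allows nonnegative reserves. Take

$$g_1(x)=\min\{x,|x-1/3|\},\qquad \varphi(x)=x,\qquad \epsilon_1=0,$$

with $r^{glob}=32/3$, $r^{loc}=4/3$ and $x^1=3/8$. Here $L_1=L_2=1$, $F=\{0,1/3\}$ and $Y_\epsilon=\{0\}$.

The second trial point is $11/16$, and the first two trials give the quotient 1. Hence $\mu_1=\mu_2=1$ throughout, and (7) holds.

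The number $3g_1(x)$ is a dyadic rational whenever $x$ is, and the factor $1/(2r)$ in (5) equals $3/64$ or $3/8$. By induction, all trial points are dyadic rationals in $(0,1)$. None of them is feasible, so (8) fails.

Moreover, $f_1(1/3)=0<z_1^*$, so (10) and (11) hold with $p=1/3$. The length of the interval containing $1/3$ therefore tends to zero, and $1/3$ is a limit point outside $Y_\epsilon$.

**Example 2 (the threshold is met only by IA).** Theorem 2 of [8] phrases its hypothesis in terms of IA, while its proof applies the threshold condition to the estimates of IA-DL. We construct a problem on which IA satisfies conditions 1–4, but IA-DL, started at the same point, converges to a point outside $Y_\epsilon$.

Let $g_1\equiv-1$ and $\epsilon_1=L_1=1$, so that every point is feasible and $\mu_1=1$. Let $r^{glob}=10$, let $r^{loc}\in(1,10)$ be transcendental, and let $x^1=2/5$. IA is run with $r=10$.

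First take the objective $\varphi_0(x)=|x-1/2|$. Both algorithms begin with $2/5,\ 7/10,\ 1/5$, and from then on $\mu_2=1$. By the Theorem, both converge to $1/2$. In particular, IA eventually divides $[2/5,7/10]$, and it does so at the rational point $b=11/20\pm1/200$.

We claim that IA-DL never tries $b$. For an interval with two feasible ends, (4) can be written as

$$R_r(i)=\Delta_i\left(1-\frac ar\right)^2-\frac{4w}{r},\qquad a=\frac{|z_i-z_{i-1}|}{\mu_2\Delta_i},\quad w=\frac{\min\{z_{i-1},z_i\}-z_2^*}{\mu_2}. \tag{12}$$

Inside $[2/5,7/10]$ there are two kinds of intervals.

- An interval on one side of $1/2$ has $a=1$. Then $\rho R_{loc}\le R_{glob}$, so it is divided using $r=10$, into parts in the ratio $9:11$.
- An interval with $1/2$ in its interior has $a<1$ and $w=0$. Since $(r-a)/(r-1)$ strictly decreases in $r$, we get $\rho R_{loc}>R_{glob}$. In the coordinate $s=x-1/2$, its ends $s',s''$ produce the point $q(s'+s'')$, where $q=(1\pm1/r^{loc})/2$ is transcendental.

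Starting from $s'=-1/10$ and $s''=1/5$, successive divisions of the second kind produce polynomials in $q$ with rational coefficients, of degrees $1,2,3,\dots$. Each such division cuts off an interval of the first kind whose ends have different degrees. All later trial points in that interval are strict rational convex combinations of its ends, so they also have positive degree. Thus every trial point of IA-DL in $(2/5,7/10)$ is irrational, which proves the claim.

The trial points of IA-DL converge to $1/2\ne b$, so they stay at a positive distance from $b$. Choose $L>1$ so large that

$$\varphi(x)=\min\{\varphi_0(x),\ L|x-b|-1\}$$

equals $\varphi_0$ at all these points and at the trial points of IA preceding $b$. For this objective $L_2=L$ and $Y_\epsilon=\{b\}$. The run of IA-DL is unchanged and converges to $1/2\notin Y_\epsilon$.

IA still reaches $b$, which then remains its best point. By (12), an interval $i$ adjacent to $b$ has $R(i)\ge(9/10)^2\Delta_i$. By the Statement, $R(i)\le R(t)\le2\Delta_t\to0$. The neighbours of $b$ therefore tend to $b$, and eventually $\mu_2=L$. Since $10L>8L$, the run of IA satisfies conditions 1–4.

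## 6 Conclusion

Under conditions 1–4, the convergence of the index algorithm with dual Lipschitz constant estimates follows from inequality (11) and the fact that the selected intervals become short. The left side of (11) forces the search to find feasible values that, in the limit, are no worse than the ε-reserved one. The right side forces every limit point to be feasible and to attain the limiting best value. The smaller estimates affect only the constants $P$ and $\theta$, which explains why they need no threshold condition. The examples show that the reserves cannot in general be zero, and that the threshold condition cannot be transferred from a run of IA to a run of IA-DL.

## References

1. Bouttier, C., Cesari, T., Ducoffe, M., Gerchinovitz, S.: Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390 (2020)
2. Grishagin, V.A., Sergeyev, Y.D., Strongin, R.G.: Parallel characteristical algorithms for solving problems of global optimization. J. Glob. Optim. **10**(2), 185–206 (1997)
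3. Pintér, J.: Convergence qualification of adaptive partition algorithms in global optimization. Math. Program. **56**, 343–360 (1992)
4. Piyavskii, S.A.: An algorithm for finding the absolute extremum of a function. USSR Comput. Math. Math. Phys. **12**(4), 57–67 (1972)
5. Sergeyev, Y.D., Pugliese, P., Famularo, D.: Index information algorithm with local tuning for solving multidimensional global optimization problems with multiextremal constraints. Math. Program. **96**(3), 489–512 (2003). arXiv:1103.3390
6. Sergeyev, Y.D., Strongin, R.G., Lera, D.: Introduction to Global Optimization Exploiting Space-Filling Curves. Springer, New York (2013)
7. Shubert, B.O.: A sequential method seeking the global maximum of a function. SIAM J. Numer. Anal. **9**(3), 379–388 (1972)
8. Strongin, R., Barkalov, K., Bevzuk, S.: Global optimization method with dual Lipschitz constant estimates for problems with non-convex constraints. Soft Comput. **24**, 11853–11865 (2020). Theorem and formula numbers, and remarks on wording, refer to the manuscript version.
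9. Strongin, R.G., Markin, D.L.: Minimization of multiextremal functions with nonconvex constraints. Cybernetics **22**(4), 486–493 (1986)
10. Strongin, R.G., Sergeyev, Y.D.: Global Optimization with Non-Convex Constraints. Sequential and Parallel Algorithms. Kluwer Academic Publishers, Dordrecht (2000)
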